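# When one fitted index is enough: Tobit score tests against monotone index alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Specification tests that cumulate the Tobit score along the fitted index are usually regarded as directional. We study them under monotone index laws, in which the response increases stochastically in some linear index, not necessarily the fitted one. For every such law with finite second moments, the index restriction at the pseudo-true value is equivalent to the full conditional moment restriction. Among continuous latent regression functions with normal errors, monotone index functions are the only ones whose misspecification is visible under every design.

We then give rates that are uniform over monotone index laws satisfying moment, nondegeneracy and design conditions. These conditions allow discrete covariates and discontinuous links, and do not include the linearity condition. With $p\le\sqrt n$ covariates whose regressions on the index are smooth, the index process detects a bias of order $n^{-1/2}$ in the coefficient direction, with constants free of $p$. With $p$ up to a small multiple of $n$, a test on the fitted index detects departures from the Tobit conditional law of mean Wasserstein order $n^{-2/5}+\sqrt{p/n}$. This rate is optimal among all tests when $p\le n^{1/5}$, and optimal up to a factor $\sqrt{\log p}$ otherwise.

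## 1 Introduction

The Tobit model describes an outcome with a mass point at zero through one linear index and a normal error. Its maximum likelihood estimator is generally inconsistent when the link or the error law is wrong (Powell, 1984). A fitted model should therefore be checked, and one would like to know what a successful check establishes.

Local tests smooth residuals over the covariate space (Zheng, 1996; Koul, Song and Liu, 2014), and global tests cumulate them over it (Stute, 1997). Both deteriorate as covariates are added. Horowitz and Härdle (1994) and Stute and Zhu (2002) use the fitted index alone. Li, Song, Wang and Zhang (2026), LSWZ below, do so for the Tobit score and calibrate the test by a multiplier bootstrap. They separate index-visible from index-invisible misspecification, and warn that non-rejection speaks only to the first kind.

We ask whether the second kind can occur when the response increases stochastically in an unknown index. This class is essentially the generalized regression model of Han (1987). It contains censored regressions with any independent error law, monotone links, transformations, top-coding and grouping. The answer is easy under the linearity condition on the covariates, since the pseudo-true slope is then proportional to the true one (Ruud, 1983; Li and Duan, 1989). Without that condition the fitted index generally points in the wrong direction, and the test looks only in that direction.

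The testing literature responds by examining other directions. Escanciano (2006) integrates over all of them. Härdle, Spokoiny and Sperlich (1997) give a rate-optimal test in fixed dimension against smooth single-index alternatives whose index may differ from the null index. Guo, Wang and Zhu (2016) and Tan and Zhu (2019) estimate directions by sufficient dimension reduction. Tan, Guo and Zhu (2022) treat weighted residual processes with nearly $n^{1/3}$ parameters, and study power along given sequences of alternatives.

The idea that no other direction is needed has its origin in learning theory. The analysis of the Isotron by Kalai and Sastry (2009) shows that a calibrated predictor whose residual is uncorrelated with the covariates recovers a monotone Lipschitz index regression. Gopalan et al. (2023) and Gollakota et al. (2023) develop this idea. Balabdaoui, Groeneboom and Hendrickx (2019) use a related covariance in estimation. Zarifis et al. (2024) bound the misalignment of an index for Lipschitz links that increase at a minimal rate on a half-line, with continuously distributed covariates. Our Theorem 2.1 adapts the Isotron idea to likelihood scores, and Lemma A.3 is an alignment bound that allows jumps, flat stretches and discrete covariates.

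Beyond these adaptations, we prove three results that we believe to be new.

1. **A characterization.** For continuous latent regression functions with normal errors, misspecification is visible under every design exactly when the function is a monotone function of a linear index (Theorem 2.3).
2. **A guarantee for the coefficients.** Under Assumptions (A1)–(A4) and $p\le\sqrt n$, the index process bounds the norm of the whole directional bias at rate $n^{-1/2}$ (Theorem 3.1).
3. **Optimal rates.** Under (A1)–(A3) and $p\le cn$, the entire Tobit specification can be tested at rate $n^{-2/5}+\sqrt{p/n}$ using one concave fit. No test improves on this by more than a factor of order $\sqrt{\log p}$ (Theorems 3.2 and 3.3).

Section 2 contains the framework and the population results, Section 3 the sampling results, and Section 4 concludes. Appendix A lists the assumptions and gives all proofs.

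## 2 The Score-based Index Restriction

### 2.1 Testing Framework

Let $(Y_i,Z_i)$, $i\le n$, be independent with law $P$, where $Y\ge0$, $Z\in\mathbb R^p$ and $p\ge2$. Put $X=(1,Z^\top)^\top$ and $d=I(Y>0)$. We use the parametrization of Olsen (1978), $\theta=(\alpha,\beta^\top,h)^\top$, in which $h$ is the unknown inverse scale and $\eta_\theta=\alpha+\beta^\top Z$. The Tobit model asserts that $P(Y\le y\mid Z)=\Phi(hy-\eta_\theta)$ for $y\ge0$. Its log-likelihood

$$\ell_\theta=d\{\log h-\tfrac12(hY-\eta_\theta)^2\}+(1-d)\log\Phi(-\eta_\theta)$$

is concave in $(\eta_\theta,h)$. With $\kappa(t)=\phi(t)/\Phi(-t)-t>0$, the generalized residual and the score are

$$u_\theta=hY-\eta_\theta-(1-d)\kappa(\eta_\theta),\qquad s_\theta=\big(u_\theta X^\top,\ d/h-Y(hY-\eta_\theta)\big)^\top .$$

A pseudo-true value $\theta^*$ is a solution of $Es_\theta=0$. Stars denote evaluation at $\theta^*$, and hats evaluation at the maximum likelihood estimator. Write $\mathbb P_n$ for the sample average.

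LSWZ use the process and statistic

$$U_n(t)=n^{-1/2}\sum_{i}\hat u_iI(\hat\eta_i\le t),\qquad KS_n=\sup_t|U_n(t)| .$$

Their critical value at level $\tau$ is the conditional $(1-\tau)$-quantile of $\sup_t|U_n^\dagger(t)|$, where

$$U_n^\dagger(t)=n^{-1/2}\sum_iN_i\{\hat u_iI(\hat\eta_i\le t)-G_n(t)^\top H_n^{-1}\hat s_i\}.$$

Here the $N_i$ are independent standard normal, $G_n(t)=-\mathbb P_n[\nabla\hat u\,I(\hat\eta\le t)]$ and $H_n=-\mathbb P_n\nabla^2\ell_{\hat\theta}$. The test does not depend on the parametrization.

For fixed $p$, under regularity conditions that include $\beta^*\ne0$, their Theorems 3.8 and 3.10 show that the test is consistent whenever the *index restriction*

$$E[u^*\mid\eta^*]=0\tag{1}$$

fails. The restriction of interest is the stronger one,

$$E[u^*\mid Z]=0 .\tag{2}$$

We call $P$ a **monotone index law** if $P(Y\le y\mid Z)=F(y\mid S)$, where $S=b^\top Z$ for a unit vector $b$, and the distribution functions $F(\cdot\mid x)$, $x\in\mathbb R$, are nonincreasing in $x$.

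### 2.2 Alternatives That Are Always Index-Visible

**Theorem 2.1.** *Let $P$ be a monotone index law with $E\|Z\|^2<\infty$. Let $\eta$ be a real function of $Z$, and let $U=u(Y,\eta)$ be square integrable, where $u(y,t)$ is nondecreasing in $y$. If $E[UZ]=0$ and $E[U\mid\eta]=0$, then $E[U\mid Z]=0$. If moreover $u$ is strictly increasing in $y$, then $Y$ and $Z$ are independent given $\eta$.*

**Corollary 2.2.** *Let $P$ be a monotone index law with $E[Y^2+\|Z\|^2]<\infty$ and a pseudo-true value. Then (1) and (2) are equivalent. Moreover, the Tobit model is correctly specified if and only if $P(Y\le y\mid\eta^*)=\Phi(h^*y-\eta^*)$ for all $y\ge0$.*

Under the conditions of LSWZ, their test is thus consistent against every monotone index law that violates (2).

**Remark 1.** The choice of mark matters. The condition $E[UZ]=0$ is automatic for the score, because it is the first-order condition of the fit. Theorem 2.1 applies in the same way to linear, logit, probit and Poisson regression.

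The next theorem shows that the class cannot be enlarged among functional-form alternatives.

**Theorem 2.3.** *Let $Y=\max\{0,f(Z)+\sigma e\}$, where $f:\mathbb R^p\to\mathbb R$ is continuous, $\sigma>0$, and $e\sim N(0,1)$ is independent of $Z$. The following are equivalent.*

*(a) The function $f$ is a nondecreasing function of $b^\top z$ for some $b$.*

*(b) For every law of $Z$ with a bounded, compactly supported density, the Tobit model is correctly specified whenever a pseudo-true value satisfies (1).*

*If (a) fails, the counterexample to (b) can be chosen with $\beta^*\neq0$.*

### 2.3 Dimension-Free Bounds

Let $\mathcal P$ be the class of monotone index laws satisfying Assumptions (A1)–(A3) of Appendix A with constants $(r,L)$. These bound sixteen moments, keep the fit nondegenerate, and require the index to affect $Y$. They also require indices near $\eta^*$ to have bounded densities, with other directions having some spread and a conditional mean of at most linear growth. No continuity of $F(y\mid x)$ is assumed. The covariates are standardized, which loses nothing because all statistics below are affine invariant.

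Put $v^*=\beta^*/\|\beta^*\|$, so that $\|v^*-b\|^2=2\{1-\operatorname{corr}(\eta^*,S)\}$. Choose a unit vector $w\perp v^*$ with $b\in\operatorname{span}(v^*,w)$, and let

$$m(x)=E[w^\top Z\mid v^{*\top}Z=x].$$

The linearity condition would say that $m=0$.

We measure the distance to the Tobit model by the mean Wasserstein distance

$$\mathcal W(P,\theta)=E\int_0^\infty|F(y\mid S)-\Phi(hy-\eta_\theta)|\,dy,\qquad\mathcal W(P)=\inf_\theta\mathcal W(P,\theta).$$

To check the whole conditional law, we enlarge the mark to

$$\psi_\theta=\big(u_\theta,\ y\mapsto I(Y\le y)-\Phi(hy-\eta_\theta)\big),$$

an element of the Hilbert space $\mathbb R\oplus L^2([0,\infty),(1+y)^2dy)$. For $\delta>0$ let $\bar\eta=\delta\lfloor\eta_\theta/\delta\rfloor$ be the rounded index, and for $\delta=0$ let $\bar\eta=\eta_\theta$.

**Theorem 2.4.** *There is a constant $C$, depending only on $(r,L)$, such that every $P\in\mathcal P$ satisfies*

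$$\|v^*-b\|\le C\,\big|E[u^*m(v^{*\top}Z)]\big| .\tag{3}$$

*Furthermore, for $\|\theta-\theta^*\|\le1/(2L^2)$ and $0\le\delta\le1$,*

$$\mathcal W(P,\theta)\le C\Big\{E\big[(1+|\bar\eta|)\,\|E[\psi_\theta\mid\bar\eta]\|\big]+\|\theta-\theta^*\|+\delta\Big\}.\tag{4}$$

Both bounds are linear. At $\theta=\theta^*$ and $\delta=0$, they bound the directional bias and the total misspecification by fixed multiples of quantities visible through the index.

## 3 Uniform Sampling Properties

In this section $\varepsilon\in(0,1)$ is fixed, and the positive constants $c,C,C_1,C_2$ depend only on $(r,L,\varepsilon)$.

### 3.1 What Non-rejection Says about the Coefficients

Let $\mathcal F$ be the set of twice continuously differentiable functions with $|\varphi(t)|+|\varphi'(t)|+|\varphi''(t)|\le(1+|t|)^3$. Define

$$A_n=\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,dU_n\Big|,\qquad \hat v=\hat\beta/\|\hat\beta\| .$$

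Smooth test functions are used similarly in the weak calibration of Kakade and Foster (2008). Assumption (A4) says that $m/L\in\mathcal F$. It restricts the design and not the link.

**Theorem 3.1.** *Let $n\ge C$, $p\le\sqrt n$ and $P\in\mathcal P$, and let $a$ be a fixed unit vector. With probability at least $1-\varepsilon$, the following hold.*

*(i) We have $\sup_{\varphi\in\mathcal F}\big|\int\varphi\,dU_n-\sqrt n\,E[u^*\varphi(\eta^*)]\big|\le C$. In particular, $A_n\le C$ under correct specification.*

*(ii) Under (A4),*

$$\|v^*-b\|+|a^\top(\hat v-b)|\le\frac{C(1+A_n)}{\sqrt n}.\tag{5}$$

*(iii) Under (A4), if $m$ differs from a linear function by a function of total variation $\Gamma$, then (5) also holds with $\Gamma KS_n$ in place of $A_n$. The bootstrap critical value of $KS_n$ at level $\tau$ is at most $C/\tau$.*

By (i) and (ii), rejecting when $A_n>C$ gives size at most $\varepsilon$. The power is at least $1-\varepsilon$ against every law satisfying (A1)–(A4) whose directional bias exceeds $C(1+C)/\sqrt n$.

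By (iii), the unmodified test of LSWZ has power of the same order when $\Gamma$ is bounded. For its size we rely on their theory for fixed $p$.

**Remark 2.** The bias in (5) is a vector with $p$ coordinates, yet its norm is controlled at the order of a single standard error. By comparison, a chi-square test with $p$ degrees of freedom needs noncentrality of order $\sqrt p$, which corresponds to a bias of order $p^{1/4}/\sqrt n$.

### 3.2 Optimal Rates for the Full Specification

Compute $\hat\theta$ from the first $\lfloor n/2\rfloor$ observations, and reject if it does not exist. Put $\delta=n^{-2/5}$. On the remaining $N$ observations, evaluate $\psi$ and $\bar\eta$ at $\hat\theta$ and form

$$T_n=\frac1{N(N-1)\delta}\sum_{i\ne j}(1+|\bar\eta_i|)^4\,\langle\psi_i,\psi_j\rangle\,I(\bar\eta_i=\bar\eta_j).$$

This is a statistic of the type introduced by Zheng (1996), computed on the fitted index alone.

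**Theorem 3.2.** *Let $p\le cn$ and $\varrho_n=n^{-2/5}+\sqrt{p/n}$. The test that rejects when $T_n>C_1\varrho_n^2$ has rejection probability at most $\varepsilon$ under every Tobit law in $\mathcal P$. It has rejection probability at least $1-\varepsilon$ under every $P\in\mathcal P$ with $\mathcal W(P)\ge C_2\varrho_n$.*

**Theorem 3.3.** *Suppose that $L$ is sufficiently large given $r$, that $n\ge C$, and that $p\le cn$. Consider any test with rejection probability at most $\tau$ under all Tobit laws in $\mathcal P$. Then its rejection probability is at most $\tau+\varepsilon$ under some $P\in\mathcal P$ with*

$$\mathcal W(P)\ge c\Big\{n^{-2/5}+\sqrt{p/(n\log p)}\Big\}.$$

The optimal rate is therefore exactly $n^{-2/5}$ for $p\le n^{1/5}$. This is the classical rate for Lipschitz alternatives with one covariate (Ingster and Suslina, 2003), although here the direction is unknown and the link may jump. The exponent $1/5$ is sharp, since no test attains $n^{-2/5}$ once $p/(n^{1/5}\log n)\to\infty$.

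## 4 Conclusion

Against monotone index alternatives, a score test along the fitted index loses no consistency relative to a test of the full conditional moment restriction. Under the conditions of Appendix A, the same index controls the directional bias at the parametric rate and supports a nearly optimal test of the whole conditional law.

Several limitations remain. Theorem 3.1 concerns the direction of the slope, because its length is not identified in the monotone index class. The thresholds for $A_n$ and $T_n$ depend on the constants of the class, and we give neither a data-driven calibration nor a numerical study. For $p>n^{1/5}$, our upper and lower bounds differ by a factor of up to $\sqrt{\log p}$.

## Appendix A: Assumptions and Proofs

Fix $r\in(0,1]$ and $L\ge1$. The following conditions are not used in Section 2.2.

**(A1)** We have $EZ=0$, $EZZ^\top=I_p$, and $E|a^\top Z|^{16}\le L$ for all unit vectors $a$. The law $P$ is a monotone index law with $F(\cdot\mid x)$ supported on $[0,\infty)$ and $\int y^{16}dF(y\mid x)\le L(1+|x|)^{16}$. The mean $M(x)=\int y\,dF(y\mid x)$ satisfies $M(r/4)-M(-r/4)\ge1/L$.

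**(A2)** We have $E[dXX^\top]\succeq I/L$. A pseudo-true value exists, with $|\alpha^*|\le L$ and $\|\beta^*\|,h^*\in[1/L,L]$.

**(A3)** Let $v,w$ be any orthonormal vectors with $\|v-v^*\|\le1/L$, and put $V=v^\top Z$ and $W=w^\top Z$. For every interval $J$,

- (a) $E[(1+|V|+|W|)^8I(V\in J)]\le L|J|$;
- (b) $P(V\in J,\,W\ge r)\ge|J|/L$ if $J\subset[-r,r]$;
- (c) $|E[W\mid V]|\le L(1+|V|)$.

**(A4)** The function $m$ has a version with $m/L\in\mathcal F$.

**Remark A.1.** Condition (A3)(b) applies to $-w$ as well as to $w$. Only $V$ needs a density. Lemma A.1 verifies (A3) and (A4) in any dimension when one covariate is normal and independent of the others, which may be discrete, skewed and mutually dependent.

Unless stated otherwise, $c$ and $C$ depend only on $(r,L)$, and also on $\varepsilon$ in sampling statements.

For standard normal $N$, the law of $N-t$ given $N>t$ is an exponential family with natural parameter $-t$. Its mean, variance and third central moment are $\kappa(t)$, $-\kappa'(t)$ and $\kappa''(t)$. It is log-concave and has variance less than one (Sampford, 1953). Hence

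$$0<\kappa(t)\le1+|t|,\qquad-1<\kappa'<0,\qquad|\kappa''|\le C .$$

With $q(x)=F(0\mid x)$, we have $E[u_\theta\mid Z]=\Psi(S,\eta_\theta)$, where

$$\Psi(x,t)=hM(x)-t-q(x)\kappa(t).\tag{6}$$

Both $M(x)$ and $\Psi(x,t)-hM(x)$ are nondecreasing in $x$, and $-1\le\partial_t\Psi\le0$.

Let $\mathcal N=\{\theta:\|\theta-\theta^*\|\le1/(2L^2)\}$. For $\theta\in\mathcal N$ we have $\|\beta\|,h\in[1/(2L),2L]$, and (A3) applies to $v=\beta/\|\beta\|$. Choose $w$ so that

$$S=\rho V+\omega W,\qquad\omega=\sqrt{1-\rho^2}.$$

Put $\bar V=(\bar\eta-\alpha)/\|\beta\|$. The level sets of $\bar\eta$, which we call cells, are intervals in $V$ of length at most $2L\delta$.

**Lemma A.1.** *Let $Z$ be standardized, with $Z_1$ standard normal and independent of the other coordinates. Suppose that $E\exp\{(a^\top Z)^2/K\}\le2$ for all unit $a$, and that $|v_1^*|\ge1/K$. Then (A3) and (A4) hold for $r\le r_0(K)$ and $L\ge L_0(K)$.*

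**Proof of Lemma A.1.** Here constants depend only on $K$. Take $L\ge2K$, so that $|v_1|\ge1/(2K)$. Write $V=v_1Z_1+A$ and $W=kV+B$ with $k=w_1/v_1$. The pair $(A,B)$ is sub-Gaussian and independent of $Z_1$, with $EB=0$ and $EB^2=1+k^2$. Given $(A,B)$, the density of $V$ is $\phi((x-A)/v_1)/|v_1|$.

The bound $|x|\le|A|+|x-A|$ gives (a). The moment bounds give $P(B\ge c,|A|\le C)\ge c$, which yields (b) once $(1+|k|)r\le c$.

The density of $V$ is at least $ce^{-Cx^2}$, so $E[e^{(A^2+B^2)/C}\mid V=x]\le Ce^{Cx^2}$. The conditional moments of $(A,B)$ of order $j\le3$ are therefore at most $C(1+|x|)^j$. Finally, $E[W\mid V=x]=kx+E[B\mid V=x]$. The first two derivatives of the last term are the conditional cumulants of $(B,A)$ and $(B,A,A)$, divided by $v_1^2$ and $v_1^4$. This gives (c) and (A4). ∎

**Lemma A.2.** *Let $P\in\mathcal P$, $\theta\in\mathcal N$ and $0\le\delta\le1$. For $G=M$ and for $G=q$,*

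$$E\big[(1+|V|)^2\,|G(S)-G(\rho\bar V)|\big]\le C(\omega+\delta).$$

**Proof of Lemma A.2.** The function $G$ is monotone and $|G(x)|\le C(1+|x|)$. If $|\rho|<1/2$, then $\omega>1/2$ and the moment bounds suffice.

Otherwise put $R=1+|V|+|W|$ and consider the event $2^j\le R<2^{j+1}$. On it, $S$ and $\rho\bar V$ lie in $[-C2^j,C2^j]$ and within $l_j=C(\omega+\delta)2^j$ of $\rho V$. Therefore

$$|G(S)-G(\rho\bar V)|\le\int_{|x|\le C2^j}I(|x-\rho V|\le l_j)\,|dG|(x).$$

The integrating measure has mass at most $C2^j$. By (A3)(a), $P(R\ge2^j,|x-\rho V|\le l_j)\le C2^{-8j}l_j$. The event thus contributes at most $C(\omega+\delta)2^{-4j}$. Now sum over $j\ge0$. ∎

**Lemma A.3.** *In the setting of Lemma A.2, let $D=\Psi(S,\bar\eta)-E[\Psi(S,\bar\eta)\mid\bar\eta]$. Then $\omega\le C(|E[DW]|+\delta)$.*

**Proof of Lemma A.3.** We may assume that $\omega>0$ and $2L\delta\le\omega r/4$. We bound $E[DS]$ from both sides.

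*Step 1 (upper bound).* Since $\Psi(\rho\bar V,\bar\eta)$ is a function of $\bar\eta$, Lemma A.2 gives

$$E|D|\le2E|\Psi(S,\bar\eta)-\Psi(\rho\bar V,\bar\eta)|\le C\omega .$$

As $E[D\bar V]=0$, it follows that

$$E[DS]=\omega E[DW]+\rho E[D(V-\bar V)]\le\omega\,(|E[DW]|+C\delta).$$

*Step 2 (lower bound).* Let $(V',W')$ be a conditionally independent copy of $(V,W)$ given $\bar\eta$, and put $S'=\rho V'+\omega W'$. By monotonicity,

$$2E[DS]=E[\{\Psi(S,\bar\eta)-\Psi(S',\bar\eta)\}(S-S')]\ge hE[\{M(S)-M(S')\}(S-S')].$$

The last integrand is nonnegative, so we may restrict it to the event $\{|V|\le3r/4,\ W\ge r,\ W'\le-r\}$.

Because $|V-V'|\le\omega r/4$, on this event $S\ge\rho V+\omega r/2$ and $S'\le\rho V-\omega r/2$. When $|V|\le 3r/4$, the cell of $V$ lies in $[-r,r]$, so (A3)(a) and (b) give $P(W'\le-r\mid V,W)\ge L^{-2}$. For $\delta=0$ the same bound holds by Lebesgue differentiation. Using (A3)(b) once more,

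$$2E[DS]\ge\frac{h\omega r}{L^3}\int_{-3r/4}^{3r/4}\{M(\rho x+\omega r/2)-M(\rho x-\omega r/2)\}\,dx .$$

By Fubini's theorem, the integral is at least $\int_{[-r/4,r/4]}|J_y|\,dM(y)$, where

$$J_y=\{x:|x|\le3r/4,\ |\rho x-y|<\omega r/2\}.$$

If $|\rho|\ge1/2$, then $J_y$ contains the interval of length $\omega r/2$ centered at $y/\rho$. If $|\rho|<1/2$, then $\omega>3/4$ and $J_y\supset[-r/4,r/4]$. By (A1), the integral is at least $\omega r/(2L)$. Hence $E[DS]\ge c\omega^2$, and Step 1 completes the proof. ∎

For $a=(a_X^\top,a_h)^\top\in\mathbb R^{p+2}$, put $Q(a)=(a_X^\top X)^2+a_h^2(1+Y^2)$. Let $\Delta=\hat\theta-\theta^*$.

**Lemma A.4.** *Let $P\in\mathcal P$ and $p\le cn$.*

*(i) On an event $\Omega$ of probability at least $1-\varepsilon$, the estimator $\hat\theta$ exists and lies in $\mathcal N$, with $\|\Delta\|\le C\sqrt{p/n}$ and $H_n\succeq cI$.*

*(ii) If $p\le\sqrt n$ and $B=B(Y,Z)\ge0$, then $E\sup_{\|a\|=1}\mathbb P_n[BQ(a)]\le C(EB^4)^{1/4}$.*

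*(iii) If $p\le\sqrt n$, then $E[|a^\top\Delta|I_\Omega]\le C\|a\|/\sqrt n$ for each fixed $a$.*

**Proof of Lemma A.4.** (i) For a unit vector $a_X$, (A1), (A2) and the Paley–Zygmund inequality give $P\{d(a_X^\top X)^2\ge1/(2L)\}\ge c$. Each such event is the intersection of $\{d=1\}$ with a union of two half-spaces, so these events have VC dimension $O(p)$.

Over a class of sets of VC dimension $k$, we have $E\sup|\mathbb P_n-P|\le C\sqrt{k/n}$ (Vershynin, 2018, Theorem 8.3.23). Also $Es^*=0$ and $E\|s^*\|^2\le Cp$. So with probability at least $1-\varepsilon$,

$$\mathbb P_n[dXX^\top]\succeq cI,\qquad\mathbb P_nY^2\le C,\qquad\|\mathbb P_ns^*\|\le C\sqrt{p/n}.$$

Call this event $\Omega$. On it, for $\theta\in\mathcal N$,

$$-a^\top\mathbb P_n\nabla^2\ell_\theta\,a\ \ge\ \mathbb P_n\big[d\,a_h^2/h^2+d(a_hY-a_X^\top X)^2\big]\ \ge\ c\|a\|^2.\tag{7}$$

For the last inequality, the first term controls $a_h^2$, and the two terms together control $\mathbb P_n[d(a_X^\top X)^2]$. Concavity now gives (i). The same calculation shows that $H=-E\nabla^2\ell_{\theta^*}\succeq cI$.

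(ii) Put $\tilde X=(X^\top,Y)^\top$. The supremum is at most $2\|\mathbb P_nB\tilde X\tilde X^\top\|$ in operator norm. The mean of this matrix has norm at most $C(EB^4)^{1/4}$. Its deviation from the mean has expected Frobenius norm at most

$$(E[B^2\|\tilde X\|^4]/n)^{1/2}\le C(EB^4)^{1/4}p/\sqrt n .$$

(iii) Let $\|a\|=1$ and $k=H^{-1}a$. Expanding $\mathbb P_nk^\top s_{\hat\theta}=0$ gives

$$a^\top\Delta=\mathbb P_nk^\top s^*+\{(\mathbb P_n-P)\nabla(k^\top s^*)\}^\top\Delta+R,$$

where $|R|\le C\mathbb P_n[(1+|k_X^\top X|)Q(\Delta)]$ on $\Omega$. The first term has mean zero and variance at most $C/n$. The vector in braces has expected norm at most $C\sqrt{p/n}$. By (i) and (ii), the last two terms have expected modulus at most $Cp/n\le C/\sqrt n$ on $\Omega$. ∎

**Proof of Theorem 2.1.** Let $Z'$ be a conditionally independent copy of $Z$ given $\eta$, and put $S'=b^\top Z'$. Let $\xi$ be uniform on $(0,1)$ and independent of $(Z,Z')$. Realize

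$$Y=F^{-1}(\xi\mid S),\qquad Y'=F^{-1}(\xi\mid S'),\qquad U'=u(Y',\eta).$$

Quantiles are nondecreasing in the index, so $(U-U')(S-S')\ge0$.

The first hypothesis gives $E[US]=E[U'S']=0$. The second gives $E[US']=E[E(U\mid\eta)E(S\mid\eta)]=0$, and likewise $E[U'S]=0$. Thus $(U-U')(S-S')=0$ almost surely. Since $S=S'$ forces $U=U'$, we conclude that $U=U'$ almost surely.

The pair $(Z',\xi)$ is independent of $Z$ given $\eta$. Hence $E[U\mid Z]=E[U'\mid Z]=E[U'\mid\eta]=0$. If $u$ is strictly increasing, then $Y=Y'$, which is independent of $Z$ given $\eta$. ∎

**Proof of Corollary 2.2.** The mark $u^*$ is square integrable, is strictly increasing in $Y\ge0$, and satisfies $E[u^*Z]=0$. Theorem 2.1 therefore gives the equivalence of (1) and (2).

If $Y$ given $\eta^*$ has the stated Tobit law, then (1) holds, and conditional independence shows that $Y$ given $Z$ has that law too. Conversely, $\theta^*$ maximizes $E\ell_\theta$, so under correct specification it yields the true conditional law. ∎

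**Proof of Theorem 2.3.** Assume (a) and (1). Then (2) holds by Corollary 2.2. Regard $\ell$ as a function of $(\eta,h)$. By concavity,

$$E\ell(f(Z)/\sigma,1/\sigma)-E\ell(\eta^*,h^*)\le E[u^*\{f(Z)/\sigma-\eta^*\}]+(1/\sigma-h^*)E\,\partial_h\ell(\eta^*,h^*)=0 .$$

The left side is the mean Kullback–Leibler divergence between the true and the fitted conditional laws. It therefore vanishes, which proves (b).

Now suppose that (a) fails.

*Step 1 (three points).* Suppose that on every segment $f$ stayed between its values at the endpoints. Then $\{f\le y\}$ and $\{f>y\}$ would both be convex for every $y$. Each nontrivial sublevel set would be a closed half-space. Nested half-spaces share an outer normal, so (a) would hold.

Hence there are points $z_1,z_3$ and $z_2=\lambda z_1+(1-\lambda)z_3$ with $0<\lambda<1$, and a level $y_0$, such that $f(z_2)-y_0$ has the strictly opposite sign to both $f(z_1)-y_0$ and $f(z_3)-y_0$. Choose a closed ball $B$ about the origin such that the sets $z_j+B$ are disjoint and these signs persist on them.

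*Step 2 (the design).* Let $\Psi_h$ be (6) with $M(x)=E(x+\sigma e)_+$ and $q(x)=\Phi(-x/\sigma)$. It is strictly increasing in $x$, and $\partial_t\Psi_h\le q(x)-1<0$. The equation $\Psi_h(y_0,t)=0$ thus has a unique root $t_h$, continuous in $h\ge0$.

Take a unit vector $v\perp z_3-z_1$ and put

$$\eta(z)=t_h+\varsigma v^\top(z-z_1),\qquad g(z)=\Psi_h(f(z),\eta(z)).$$

For $h$ in a compact subset of $(0,\infty)$ and small $\varsigma\ge0$, the function $g$ has the sign of $f-y_0$ on the three balls. Give $Z$ a density proportional to $\lambda/|g|$, $1/|g|$ and $(1-\lambda)/|g|$ on them, respectively. For bounded $\varphi$, the moment $E[u\varphi(Z)]$ is then proportional to

$$\int_B\{\varphi(z_2+x)-\lambda\varphi(z_1+x)-(1-\lambda)\varphi(z_3+x)\}\,dx .$$

This vanishes when $\varphi$ is affine on the balls and when $\varphi$ is a function of $\eta$. So $E[uX]=0$ and $E[u\mid\eta]=0$.

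*Step 3 (the scale).* It remains to solve $\Lambda(h,\varsigma)=E[d/h-Y(hY-\eta)]=0$, where $\Lambda$ is continuous. On the balls, $P(d=1\mid Z)$ and $\operatorname{Var}(Y\mid Z)$ are bounded away from zero, and $E[Y^2\mid Z]$ is bounded. Hence $\Lambda(h,0)\to\infty$ as $h\downarrow0$.

At $\varsigma=0$, the equation $Eu=0$ gives $t_h\le hEY$. Therefore $\Lambda(h,0)\le1/h-h\operatorname{Var}Y\to-\infty$ as $h\to\infty$.

Fix $h_1<h_2$ with $\Lambda(h_1,0)>0>\Lambda(h_2,0)$, and then take $\varsigma>0$ small. The intermediate value theorem gives a root in $(h_1,h_2)$. This is a pseudo-true value with nonzero slope that satisfies (1). By Step 1, $f$ is not affine on the support, so the model is misspecified. ∎

**Proof of Theorem 2.4.** *Step 1 (direction).* Take $\theta=\theta^*$ and $\delta=0$. Since $E[u^*W]=0$, we have $|E[DW]|=|E[u^*m(V)]|$. By Lemma A.3, it suffices to show that $\|v^*-b\|\le C\omega$.

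If $\rho\ge-1/2$, then $\|v^*-b\|^2=2\omega^2/(1+\rho)\le4\omega^2$.

If $\rho<-1/2$, the function $x\mapsto\Psi(\rho x,\alpha^*+\|\beta^*\|x)$ is nonincreasing, and it falls by at least $h^*/L$ between $-r/2$ and $r/2$. Since $EV=0$, (A3)(b) gives $E[\Psi(\rho V,\eta^*)V]\le-c$. But $E[\Psi(S,\eta^*)V]=E[u^*V]=0$, and the two expectations differ by at most $C\omega$ by Lemma A.2. So $\omega\ge c$, and (3) follows in this case too.

*Step 2 (the angle at a general $\theta$).* We have $|\Psi(S,\eta_\theta)-\Psi(S,\bar\eta)|\le\delta$ and

$$|E[u_\theta W]|=|E[(u_\theta-u^*)W]|\le C\|\theta-\theta^*\| .$$

By (A3)(c), $|E[W\mid\bar\eta]|\le C(1+|\bar\eta|)$. Therefore

$$|E[DW]|\le C\|\theta-\theta^*\|+CE\big[(1+|\bar\eta|)\,|E[u_\theta\mid\bar\eta]|\big]+2\delta .$$

By Lemma A.3, $\omega$ is bounded by the right side of (4).

*Step 3 (the conditional law).* Put

$$\Xi(y)=F(y\mid S)-\Phi(hy-\eta_\theta),\qquad\Xi_0(y)=F(y\mid\rho\bar V)-\Phi(hy-\bar\eta),$$

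and let $\|\cdot\|_1$ be the norm of $L^1[0,\infty)$. The distribution functions $F(\cdot\mid x)$ are ordered, so

$$\|\Xi-\Xi_0\|_1\le|M(S)-M(\rho\bar V)|+\delta/h .$$

As $\Xi_0$ is a function of $\bar\eta$, Lemma A.2 gives

$$\mathcal W(P,\theta)=E\|\Xi\|_1\le E\|E[\Xi\mid\bar\eta]\|_1+2E\|\Xi-\Xi_0\|_1\le E\|E[\Xi\mid\bar\eta]\|_1+C(\omega+\delta).$$

Now $E[\Xi\mid\bar\eta]$ is the second component of $E[\psi_\theta\mid\bar\eta]$. Its $L^1$ norm is at most its weighted $L^2$ norm, because $\int_0^\infty(1+y)^{-2}dy=1$. With Step 2, this proves (4). ∎

**Proof of Theorem 3.1.** We work on $\Omega$ and apply Markov's inequality finitely many times, adjusting $\varepsilon$ accordingly. Put

$$\mathcal E=1+Y+|\eta^*|+\|X\|/\sqrt p,$$

so that $E\mathcal E^{16}\le C$. Since $p\le\sqrt n$, we have $\|\Delta\|\le C/\sqrt p$. Thus $|\eta_\theta|+|u_\theta|\le C\mathcal E$ on the segment from $\theta^*$ to $\hat\theta$. By Lemma A.4(ii), we may assume that

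$$\mathbb P_n[\mathcal E^4Q(k)]\le C\|k\|^2\quad\text{for all }k\in\mathbb R^{p+2}.\tag{8}$$

*Step 1 (part (i)).* Let $\varphi\in\mathcal F$. Along the segment, the second derivative of $u_\theta\varphi(\eta_\theta)$ in direction $\Delta$ is at most $C\mathcal E^4Q(\Delta)$ in modulus. By (8), uniformly over $\mathcal F$,

$$\mathbb P_n[\hat u\varphi(\hat\eta)]=\mathbb P_n[u^*\varphi(\eta^*)]+\mathbb P_n[\zeta_1\varphi(\eta^*)+\zeta_2\varphi'(\eta^*)]^\top\Delta+O(p/n),\tag{9}$$

where $\zeta_1=\nabla u^*$ and $\zeta_2=(u^*X^\top,0)^\top$.

For $f\in\{\varphi,\varphi'\}$, write

$$f(x)=f(0)+\int f'(t)\iota_t(x)\,dt,\qquad\iota_t(x)=I(0<t<x)-I(x<t<0).$$

Here $|f(0)|\le1$ and $|f'(t)|\le(1+|t|)^3$. For $\zeta\in\{u^*,\zeta_1,\zeta_2\}$, (A1) gives

$$E\|\zeta\iota_t(\eta^*)\|^2\le\frac{C\dim\zeta}{(1+|t|)^{10}},\qquad\|E[\zeta\iota_t(\eta^*)]\|\le\frac{C}{(1+|t|)^{10}} .$$

Likewise $E\|\zeta\|^2\le C\dim\zeta$ and $\|E\zeta\|\le C$. Integrate over $t$, using Lemma A.4(iii) at each fixed $t$ for the second bound below. This yields

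$$E\sup_f\|(\mathbb P_n-P)\zeta f(\eta^*)\|\le C\sqrt{\frac{\dim\zeta}n},\qquad E\Big[\sup_f\big|E[\zeta_jf(\eta^*)]^\top\Delta\big|\,I_\Omega\Big]\le\frac C{\sqrt n}.$$

Consequently (9) differs from $E[u^*\varphi(\eta^*)]$ by at most $C(n^{-1/2}+p/n)\le Cn^{-1/2}$. This proves (i).

*Step 2 (part (ii)).* By (A2) and (A4), the function $\varphi_0(t)=m((t-\alpha^*)/\|\beta^*\|)$ lies in $C\mathcal F$. By (3) and part (i),

$$\sqrt n\,\|v^*-b\|\le C\Big(1+\Big|\int\varphi_0\,dU_n\Big|\Big)\le C(1+A_n).\tag{10}$$

Furthermore,

$$a^\top(\hat v-v^*)=a^\top(I-v^*v^{*\top})(\hat\beta-\beta^*)/\|\beta^*\|+O(\|\Delta\|^2),$$

which is $O(n^{-1/2})$ by Lemma A.4. This proves (5).

*Step 3 (part (iii)).* The score equations give $\sum_i\hat u_i=\sum_i\hat u_i\hat\eta_i=0$. We may therefore remove the linear part of $\varphi_0$. Summation by parts then gives $|\int\varphi_0\,dU_n|\le\Gamma KS_n$, which we insert in (10).

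For the bootstrap, (8) bounds $\mathbb P_n\hat u^2$, $\|\mathbb P_n\hat s\hat s^\top\|$ and $\|\mathbb P_n\nabla\hat u\nabla\hat u^\top\|$ by $C$. For $t<t'$, the Cauchy–Schwarz inequality gives $\|G_n(t')-G_n(t)\|^2\le C\mathbb P_nI(t<\hat\eta\le t')$. As $H_n\succeq cI$, the conditional variance of $U_n^\dagger(t')-U_n^\dagger(t)$ is at most

$$C\,\mathbb P_n[(1+\hat u^2)I(t<\hat\eta\le t')].$$

These are the increment variances of a time-changed Brownian motion run for time at most $C$. By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Since $U_n^\dagger$ is symmetric and vanishes at $-\infty$, the conditional mean of $\sup_t|U_n^\dagger(t)|$ is at most $C$. Markov's inequality bounds the quantile by $C/\tau$. ∎

**Proof of Theorem 3.2.** Condition on the first half of the sample and write $\theta=\hat\theta$. By Lemma A.4(i), with probability at least $1-\varepsilon/2$ we have $\theta\in\mathcal N$ and $\|\Delta\|\le C\sqrt{p/n}$. For $k\in\mathbb Z$, put

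$$I_k=I(\bar\eta=k\delta),\qquad\pi_k=(1+|k\delta|)^4,\qquad\mu_k=E[\psi_\theta I_k].$$

The conditional mean of $T_n$ is $\mathcal T=\delta^{-1}\sum_k\pi_k\|\mu_k\|^2$.

*Step 1 (variance).* We have $\|\psi_\theta\|^2\le C(1+Y+|\eta_\theta|)^3$. By (A1) and (A3)(a),

$$\pi_kE[(1+\|\psi_\theta\|^2)I_k]\le CE[(1+|V|+|W|)^7I_k]\le\frac{C\delta}{1+|k\delta|}.\tag{11}$$

The kernel of $T_n$ therefore has second moment at most

$$\delta^{-2}\sum_k\big(\pi_kE[\|\psi_\theta\|^2I_k]\big)^2\le C/\delta .$$

Its conditional mean given one observation has second moment at most

$$\delta^{-2}\sum_k\pi_k^2\|\mu_k\|^2E[\|\psi_\theta\|^2I_k]\le C\mathcal T .$$

Hoeffding's variance formula gives $\operatorname{Var}T_n\le C\{\mathcal T/n+1/(n^2\delta)\}$. Hence, with conditional probability at least $1-\varepsilon/2$,

$$|T_n-\mathcal T|\le\mathcal T/2+Cn^{-4/5}.\tag{12}$$

*Step 2 (the null).* Under a Tobit law, $E[\psi_{\theta^*}\mid Z]=0$. The mean value theorem gives

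$$\|E[\psi_\theta\mid Z]\|\le C(1+|S|+|\eta^*|+|\eta_\theta|)^2(|\Delta_h|+|\Delta_X^\top X|).$$

By the Cauchy–Schwarz inequality within each cell and (11),

$$\mathcal T\le CE\|E[\psi_\theta\mid Z]\|^2\le Cp/n .$$

Now (12) gives $T_n\le C_1\varrho_n^2$.

*Step 3 (the alternative).* Since $\delta\sum_k(1+|k\delta|)^{-2}\le3$,

$$E\big[(1+|\bar\eta|)\|E[\psi_\theta\mid\bar\eta]\|\big]=\sum_k(1+|k\delta|)\|\mu_k\|\le\sqrt{3\mathcal T}.$$

By (4), $\mathcal W(P)\le C(\sqrt{\mathcal T}+\varrho_n)$. If $\mathcal W(P)\ge C_2\varrho_n$ with $C_2$ large, then (12) gives $T_n>C_1\varrho_n^2$. ∎

**Proof of Theorem 3.3.** We use the second-moment method for mixtures (Ingster and Suslina, 2003).

*Step 1 (the laws).* Let $Z\sim N(0,I_p)$ and $x=\beta^\top Z$, with $1/2\le\|\beta\|\le2$. For a small $\gamma>0$ and signs $\zeta_k$, define

$$g(x)=\gamma\zeta_k\sin\{x/(4\gamma)\}\qquad\text{on }J_k=[8\pi\gamma k,\,8\pi\gamma(k+1)).$$

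Then $|g|\le\gamma\le1/2$, and $g$ is Lipschitz with constant $1/4$. Put $\chi=2\Phi-1$ and

$$Y=(x+e_1+e_2)_+ .$$

Here $e_1\sim N(0,1)$ is independent of $(Z,e_2)$, and $e_2$ has conditional density $\phi(e)\{1+g(x)\chi(e)\}$. Taking $g=0$ gives a Tobit law with $\sigma^2=2$.

The distribution function of $x+e_2$ at $y$ is $\Phi-g(x)\Phi(1-\Phi)$, with $\Phi$ evaluated at $y-x$. Its derivative in $x$ is at most $-\phi/2+\Phi(1-\Phi)/4$. This is nonpositive because $\Phi(1-\Phi)\le2\phi$. So we have a monotone index law.

The conditional mean of $Y$ is $M_0(x)+g(x)M_1(x)$, where, for independent standard normals $N_1,N_2$,

$$M_0(x)=E(x+N_1+N_2)_+,\qquad M_1(x)=E[(x+N_1+N_2)_+\chi(N_2)]>0 .$$

Both functions are smooth. For small $\gamma$ and large $L$, (A1) and (A3) follow. Also $P(d=1\mid Z)\ge I(x\ge0)/4$, which gives the first part of (A2).

As in (7), the expected log-likelihood is strongly concave near $\theta_0=(0,\beta^\top,1)^\top/\sqrt2$. Its gradient at $\theta_0$ has norm at most $C\gamma$. Hence $\theta^*$ exists within $C\gamma$ of $\theta_0$, and these laws belong to $\mathcal P$.

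*Step 2 (separation).* Each $J_k$ contains a point where $g=\gamma$. For $x$ within $\pi\gamma$ of such a point,

$$g(x+\pi\gamma)+g(x-\pi\gamma)-2g(x)\le-(\sqrt2-1)\gamma .$$

The same second difference of $M_0+gM_1$ is therefore at most $-c\gamma$ on a subset of $[-1,1]$ of measure at least $c$, since the remaining terms are $O(\gamma^2)$.

Every Tobit mean is convex in $Z$. As $Z$ is normal, its conditional expectation $\bar M(x)$ given $x$ is convex too, and so has nonnegative second differences. It follows that $\int_{-2}^2|M_0+gM_1-\bar M|\ge c\gamma$. The Wasserstein distance dominates the difference of means, so $\mathcal W(P)\ge c\gamma$ for every choice of signs.

*Step 3 (the rate $n^{-2/5}$).* Fix a unit vector $\beta$ and draw the signs independently and uniformly. Reveal $(Z_i,e_{1i},e_{2i})$, which can only increase the total variation distance.

Let $\mathcal L$ be the likelihood ratio of the mixture to the law with $g=0$, and put $w_k=E[g(x)^2I(x\in J_k)]$. Then $\sum_kw_k^2\le C\gamma^5$. Since $E\chi(N_2)=0$ and $E\chi(N_2)^2=1/3$, an independent copy $\zeta'$ of the signs gives

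$$E_0\mathcal L^2=E\Big(1+\tfrac13\sum_k\zeta_k\zeta_k'w_k\Big)^n\le\exp(Cn^2\gamma^5).$$

With $\gamma=cn^{-2/5}$, the total variation distance is at most $\varepsilon/2$. This proves the theorem when $p\le n^{1/5}$.

*Step 4 (the dimension term).* Let $p>n^{1/5}$ and take all $\zeta_k=1$. Under both the null and the alternative, draw $\beta\sim N(\beta_0,I_p/n)$ for a fixed unit vector $\beta_0$. Since $p\le cn$, we have $1/2\le\|\beta\|\le2$ with probability $1-o(1)$.

Let $\mathbf Z$ be the $n\times p$ design matrix, and put $\tilde\beta=\beta+G/(3\sqrt n)$ with an independent $G\sim N(0,I_p)$. With probability $1-o(1)$ we have $\|\mathbf Z\|\le3\sqrt n$ (Vershynin, 2018, Corollary 7.3.3). On that event, add conditionally independent $N(0,I-\mathbf Z\mathbf Z^\top/(9n))$ noise to $\mathbf Z\tilde\beta$. Given $(\beta,\mathbf Z,\mathbf e_2)$, the result has the law of $\mathbf Z\beta+\mathbf e_1$.

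The data can thus be generated from $(\tilde\beta,\mathbf Z,\mathbf e_2)$ by the same rule under both hypotheses. It suffices to compare the two laws of this triple.

Their likelihood ratio $\mathcal L$ is the average of $\prod_i\{1+g(\beta^\top Z_i)\chi(e_{2i})\}$ over the law of $\beta$ given $\tilde\beta$. That law is normal with covariance $I_p/(10n)$ and does not depend on $\mathbf Z$. For two independent draws $\beta,\beta'$ from it, $R=5n\|\beta-\beta'\|^2$ is chi-square with $p$ degrees of freedom. The normal characteristic function gives

$$E_Z[g(\beta^\top Z)g(\beta'^\top Z)]\le\gamma^2\exp\{-R/(160n\gamma^2)\}.$$

Choose $n\gamma^2=p/(640\log p)$. Since $P(R<p/2)\le e^{-p/16}$,

$$E_0\mathcal L^2\le E\exp\big\{n\gamma^2e^{-R/(160n\gamma^2)}\big\}\le e^{1/p}+\exp\Big\{\frac p{640\log p}-\frac p{16}\Big\}=1+o(1).$$

The two mixtures are therefore at total variation distance $o(1)$. For large $n$, some alternative with $1/2\le\|\beta\|\le2$ is rejected with probability at most $\tau+\varepsilon$. Using the larger of the two values of $\gamma$ from Steps 3 and 4, Step 2 gives the stated separation. ∎
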